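# The Autobidder's Dilemma via Cauchy–Schwarz: A Short Proof of the Balancedness Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Mao, Mirrokni, Zhang and Zuo (NeurIPS 2024) study first-price auctions in which value-maximizing autobidders choose one bid multiplier per slice of the market, subject to a regularity assumption on underbidding. Their main theorem says that the price of anarchy over markets of unbalancedness at most $t$ is $1-t/2$, for $t\in[2/5,1]$. We give a short, self-contained proof. It bounds the welfare in two ways and multiplies the bounds, which removes the nonlinear program at the center of the original argument. The proof covers the larger range $t\in[1-1/\sqrt2,1]$ and every fixed tie-breaking rule.

For tightness, the balancedness of a slice must be computed over the bidders who value something in it, as the original tight example implicitly does. If it is computed over all bidders, as in the printed definition, our proof of the welfare guarantee is unchanged, but we show that the claimed equality is false for every $t<1$.

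## 1 Introduction

An autobidder maximizes the value it wins while keeping its payments below that value. When such bidders can bid freely in simultaneous first-price auctions, the price of anarchy (PoA) is $1/2$ [Liaw et al., 2023, Deng et al., 2022]. Deng et al. [2024b] consider a more restricted model, in which the auctions are grouped into slices and each bidder scales its values by one multiplier per slice. In their experiments, finer slices lead to lower welfare.

Deng et al. [2024a] explain this effect with a parameter called the unbalancedness of the market. They show that unbalancedness at most $t$ guarantees a $1-t/2$ fraction of the optimal welfare, and they give an example for tightness. Their proof solves a quadratic inequality on each slice and collects the results in a nonlinear program. It then relaxes the program, determines the structure of an optimum, and solves the first-order conditions. This paper shows that those steps can be avoided.

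### 1.1 Our Results

We reprove the theorem in the model of Deng et al. [2024a], including its regularity assumption, and use none of their lemmas. There are two new ingredients.

- *Unbalancedness has a closed form.* It equals one minus the distance from the origin to an explicit plane curve (Proposition 1).

- *The two natural welfare bounds should be multiplied.* A large multiplier on a slice lowers the value of the winners but raises their payments. It appears in the denominator of one bound and the numerator of the other, so Cauchy–Schwarz eliminates it from their product. Comparing with the least balanced slices then gives the closed form (Lemma 1).

The closed form also reduces tightness to a direct computation (Lemma 2).

One definition needs correcting. The printed definition of balancedness takes a minimum over all bidders. The tight example of Deng et al. [2024a] has three bidders, only two of whom value anything on any given slice. Under the printed definition its slices all have balancedness $0$, whereas the example assigns them a balancedness as large as $1/2$. We follow the example and take the minimum over the bidders present on the slice. Our welfare guarantee holds under both readings. Under the printed reading, no example can establish tightness for $t<1$ (Proposition 2). That last result is not needed for the proof of the theorem.

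### 1.2 Further Related Work

The closest work is Deng et al. [2024a], whose proof is the only earlier one we know. We take from it the model and the parameter. We also take the observation that the bidder with the highest multiplier on a slice overpays for its own share, and the three-bidder layout of the tight example.

Adding a bound on value to a bound on payments is the standard route to a PoA of $1/2$ for autobidders [Aggarwal et al., 2019, Liaw et al., 2023, Deng et al., 2022]. A compact version appears in Anagnostides et al. [2026, Proposition 2.6]. Our argument refines this route by using the product of the bounds as well as their sum. Our comparison step is the finite case of the bathtub principle [Lieb and Loss, 2001], and we include its short proof.

## 2 Preliminaries

**The multi-auction model.** There are $n$ bidders and $m$ first-price auctions. Bidder $i$ has value $v_{i,j}\ge0$ in auction $j$. The highest bidder wins and pays its bid, with ties broken by any fixed rule. Write $v_j^*=\max_i v_{i,j}$, and let the *rightful winner* $\mathsf{rw}(j)$ be a fixed bidder attaining this maximum. We scale values so that the optimal welfare $\sum_j v_j^*$ is $1$.

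**Slices and multipliers.** The auctions are partitioned into slices $S_1,\dots,S_s$. Bidder $i$ chooses multipliers $\theta_{i,k}\ge0$ and bids $\theta_{i,k}v_{i,j}$ in each auction $j\in S_k$. A bidder is *present* on a slice if it has positive value in some auction of that slice. We discard slices on which nobody is present.

**Constrained value maximizers.** Each bidder maximizes the total value it wins, subject to two constraints.

- *Return on spend (RoS):* its total payment is at most its total value.
- *Regularity:* if $\theta_{i,k}<1$, then $i$ wins every $j\in S_k$ with $\mathsf{rw}(j)=i$.

**Equilibria and price of anarchy.** A profile of multipliers is an *equilibrium* if each bidder's choice solves its constrained problem, given the others' choices. For a profile, let $u_j$ be the winner's value in auction $j$, let $p_j$ be the price, and let $W=\sum_j u_j$ be the welfare. For a market $M$, $\mathsf{PoA}(M)$ is the infimum of $W$ over its equilibria.

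## 3 The PoA of First-Price Auctions with Sliced Bidding

### 3.1 The Parameter and Its Closed Form

**Definition 1** (Market share). Let
$$\mathsf{share}_{i,k}=\sum_{j\in S_k:\ \mathsf{rw}(j)=i}v_j^*,\qquad \mathsf{share}_k=\sum_{j\in S_k}v_j^*.$$

**Definition 2** (Balancedness). The balancedness of slice $k$ is
$$b_k=\min\left\{\frac12,\ \min_{i\text{ present on }S_k}\frac{\mathsf{share}_{i,k}}{\mathsf{share}_k}\right\}.$$

The cap at $1/2$ matters only when a single bidder is present, which never happens in our examples. The *all-bidders variant*, for $n\ge2$, takes the inner minimum over all $i\in[n]$. Both versions satisfy
$$0\le b_k\le\tfrac12,\qquad \mathsf{share}_{i,k}\ge b_k\,\mathsf{share}_k\quad\text{for every $i$ present on }S_k. \tag{1}$$
The welfare guarantee uses nothing about $b_k$ beyond (1).

**Definition 3** (Balancedness quantile function). Number the slices so that $b_1\le\dots\le b_s$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_s$, where $I_k$ has length $\mathsf{share}_k$. Let $F$ equal $b_k$ on $I_k$. Values at endpoints play no role.

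**Definition 4** (Unbalancedness [Deng et al., 2024a]). Put $\alpha(b,u)=1-2b+\sqrt{b(1-b)}\,u$. For $w\in[0,1]$, let $\beta(w)$ be the number $u$ with $\int_0^w\alpha(F(y),u)\,dy=1-w$. Writing $a(y)=\alpha(F(y),\beta(w))$, define
$$U(w)=\int_0^w\Big(1+a-\sqrt{(1-a)^2+4Fa}\Big)\,dy,\qquad \mathsf{unbal}(M)=\max_{w\in[0,1]}U(w).$$

If $F$ vanishes on $(0,w)$, the equation does not determine $\beta(w)$. In that case $U(w)=2\min\{w,1-w\}$. This is the limiting value, and it agrees with the variational form of the definition in Deng et al. [2024a].

**Proposition 1.** *Let*
$$G(w)=\int_0^w(1-F),\qquad H(w)=\int_0^w\sqrt{F(1-F)},\qquad R(w)=\sqrt{(1-2G(w))^2+4H(w)^2}.$$
*Then $\mathsf{unbal}(M)=1-\min_{w\in[0,1]}R(w)$. In particular, if every slice has balancedness $b$, then $\mathsf{unbal}(M)=1-\sqrt b$.*

*Proof.* We show that $U(w)=1-R(w)$. If $H(w)=0$, then $G(w)=w$ and both sides equal $1-|1-2w|$. Otherwise, put $u=\beta(w)$. The equation defining $u$ reads $H(w)u=1-2G(w)$, and it also gives $\int_0^w(1+a)=1$. Expanding $a$ gives $(1-a)^2+4Fa=F(1-F)(u^2+4)$. Hence
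$$U(w)=1-H(w)\sqrt{u^2+4}=1-R(w).$$
If $F\equiv b$, then $R(w)^2=1-4(1-b)w(1-w)$, whose minimum is $b$. $\square$

### 3.2 Efficiency in Terms of Unbalancedness

**Theorem 1.** *In the model of Section 2, with balancedness as in Definition 2, every $t\in[1-1/\sqrt2,1]$ satisfies*
$$\inf_{M:\ \mathsf{unbal}(M)\le t}\mathsf{PoA}(M)=1-\frac t2.$$
*The inequality "$\ge$" also holds for the all-bidders variant.*

Lemmas 1 and 2 in Appendix A prove the two directions. We first comment on the statement.

**The range is complete.** Since $F\le1/2$, both $1-2G(1/2)$ and $2H(1/2)$ lie in $[0,1/2]$. Thus $R(1/2)\le1/\sqrt2$, and every market has unbalancedness in $[1-1/\sqrt2,1]$. The lower endpoint is attained when $F\equiv1/2$. Deng et al. [2024a] report $2/5$ for this case, but the correct value is $1-1/\sqrt2\approx0.293$. The worst-case efficiency with perfectly balanced slices is therefore about $0.854$, rather than $4/5$.

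**The guarantee does not use best responses.** It holds for every regular profile whose total payment is at most its welfare. The equilibrium condition matters only for tightness.

**Absent bidders must be excluded.** In a nearly worst equilibrium, about half of the market is sold almost for free. If every bidder owns a substantial part of that half, then every bidder has enough surplus to win back what it has lost. Appendix B turns this into a proof that the all-bidders variant is not tight for $t<1$.

## A Proof of Theorem 1

**Lemma 1.** *Suppose the numbers $b_k$ satisfy (1). Then every equilibrium has $W\ge1-\frac12\mathsf{unbal}(M)$.*

*Proof.* Call auction $j$ *misallocated* if $u_j<v_j^*$. Let $P_k$ be the sum of $v_j^*$ over the misallocated auctions in $S_k$. Put $P=\sum_kP_k$ and $\rho_k=\sqrt{b_k/(1-b_k)}$.

*Step 1: two bounds on welfare.* Fix a slice with $P_k>0$. Choose a present bidder with the highest multiplier and call it the *leader*. Let $\tau_k$ be its multiplier and $L_k$ its share of the slice. Then $p_j\le\tau_ku_j$ throughout $S_k$.

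- In a misallocated auction the rightful winner loses, so regularity forces its multiplier to be at least $1$. Hence $p_j\ge v_j^*$, which gives $\tau_k>1$ and $u_j\ge v_j^*/\tau_k$.
- If the leader is the rightful winner of $j$, then $p_j\ge\tau_kv_j^*$. Hence $u_j\ge v_j^*$, and $j$ is not misallocated.

The two kinds of auctions are disjoint, and $L_k\ge b_k\,\mathsf{share}_k$ by (1). Therefore
$$P_k\le(1-b_k)\,\mathsf{share}_k,\qquad L_k\ge\rho_k^2P_k, \tag{2}$$
and the slice raises revenue at least $P_k+\tau_kL_k\ge P_k+\tau_k\rho_k^2P_k$.

Auctions that are not misallocated contribute $1-P$ to $W$. By RoS, $W$ is also at least the total revenue. Summing over the slices with $P_k>0$ gives
$$X:=W-(1-P)\ \ge\ \sum_k\frac{P_k}{\tau_k},\qquad Y:=W-P\ \ge\ \sum_k\tau_k\rho_k^2P_k. \tag{3}$$

*Step 2: multiply.* By Cauchy–Schwarz, $XY\ge(\sum_k\rho_kP_k)^2$. Since $X+Y=2W-1$ is nonnegative and $Y-X=1-2P$,
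$$2W-1=\sqrt{(1-2P)^2+4XY}\ \ge\ \sqrt{(1-2P)^2+4\Big(\sum_k\rho_kP_k\Big)^2}. \tag{4}$$

*Step 3: compare with the least balanced slices.* By (2), $P\le G(1)$, so there is a $w$ with $G(w)=P$. Choose $\ell$ with $w\in I_\ell$, and put $Q_k=\int_{I_k\cap[0,w]}(1-F)$. Then $\sum_kQ_k=P$ and $\sum_k\rho_kQ_k=H(w)$. We have $P_k\le Q_k$ for $k<\ell$ by (2), and $P_k\ge0=Q_k$ for $k>\ell$. As $\rho_k$ is nondecreasing in $k$,
$$\sum_k\rho_kP_k-H(w)=\sum_k(\rho_k-\rho_\ell)(P_k-Q_k)\ge0.$$
Now (4) and Proposition 1 give $2W-1\ge R(w)\ge1-\mathsf{unbal}(M)$. $\square$

**Lemma 2.** *Let $0<r\le1/\sqrt2$ and $r<q<1$. There is a market with $\mathsf{unbal}(M)=1-r$ that has, under every tie-breaking rule, an equilibrium achieving a $(1+q)/2$ fraction of the optimal welfare.*

*Proof.* Put $c_1=r^2$ and $c_2=1-r^2$. There are three bidders and three slices. For each $i\in\{1,2\}$, create the following three auctions, in which all unlisted values are $0$.

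| Slice | Value of bidder $i$ | Value of bidder 3 |
|---|---|---|
| $i$ | $c_i\,r^2$ | $0$ |
| $i$ | $c_i(q-r^2)$ | $c_i(1-r^2)$ |
| $3$ | $c_i$ | $0$ |

Before scaling, the optimal welfare is $2$. Each slice has two present bidders, whose shares are in the ratio $r^2:(1-r^2)$. Proposition 1 therefore gives $\mathsf{unbal}(M)=1-r$.

Let each bidder $i\in\{1,2\}$ use multiplier $\varepsilon>0$ on slice $3$ and $\tau=1+(1-\varepsilon)/q$ on slice $i$. Set all other multipliers to $1$. Since
$$(1+1/q)(q-r^2)=1-r^2+\frac{q^2-r^2}{q}>1-r^2,$$
we can choose $\varepsilon<1$ so small that bidder $i$ strictly outbids bidder 3.

Bidder $i$ then wins every auction it values, and the profile is regular. Its overpayment on slice $i$ is $(\tau-1)c_iq=(1-\varepsilon)c_i$, which equals its surplus on slice $3$. So it satisfies RoS and is best responding. Every auction that bidder 3 values would cost it more than that value, so it cannot obtain positive value under RoS. The profile is thus an equilibrium, with welfare $(c_1+c_2)(1+q)=1+q$. $\square$

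*Proof of Theorem 1.* Lemma 1 gives "$\ge$" for both versions of balancedness. For "$\le$" with $t<1$, apply Lemma 2 with $r=1-t$ and let $q\downarrow r$. For $t=1$, let both $r$ and $q$ tend to $0$. $\square$

## B The All-Bidders Variant Is Not Tight

This appendix justifies the correction made in Definition 2. Theorem 1 does not depend on it.

**Proposition 2.** *With the all-bidders variant of balancedness, every $t\in[1-1/\sqrt2,1)$ satisfies*
$$\inf_{M:\ \mathsf{unbal}(M)\le t}\mathsf{PoA}(M)>1-\frac t2.$$

*Proof.* Put $r=1-t>0$ and suppose the claim fails. By Lemma 1, there is a sequence of markets with $\min R\ge r$, and of equilibria, such that $W$ tends to $(1+r)/2$ from above. We keep the notation of Lemma 1. Set
$$x=1-W,\qquad B=\int_0^xF.$$
Let $\Delta_k$ be the revenue of slice $k$ minus $P_k+\tau_k\rho_k^2P_k$, so that $\Delta_k$ is the whole revenue when $P_k=0$. By Step 1 of Lemma 1, $\Delta_k\ge0$. Put $\Delta=\sum_k\Delta_k$.

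*Step 1: $B$ stays away from zero.* Let $w_0=x+r/2\le1/2$. Using $F\le1/2$,
$$0\le1-2G(w_0)\le\frac r2+2B+(2W-1-r),\qquad 2H(w_0)\le\frac r2+2\sqrt B.$$
If $B\to0$ along a subsequence, then $r\le R(w_0)$ yields $r\le r/\sqrt2$, which is false. So there is a fixed $\varepsilon\in(0,1)$ such that eventually $B\ge2\varepsilon$.

*Step 2: $\Delta\to0$.* The second bound in (3) remains true with $Y-\Delta$ in place of $Y$. With $w$ as in Lemma 1, this gives $X(Y-\Delta)\ge H(w)^2$, and hence
$$(2W-1)^2\ge r^2+4X\Delta.$$
Also $w\ge G(w)=P\ge x$, so $H(w)\ge H(x)\ge B$. Since $Y\le1$, we get $X\ge XY\ge B^2\ge4\varepsilon^2$. It follows that $\Delta\to0$.

*Step 3: every bidder has surplus to spend.* Put $m_k=\mathsf{share}_k-P_k/(1-b_k)$, which lies in $[0,\mathsf{share}_k]$ by (2). By (3),
$$\sum_km_k=1-\sum_k(1+\rho_k^2)P_k\ge x.$$
Among selections of total share at least $x$, the least balanced one minimizes total balancedness. Hence $\sum_kb_km_k\ge B$.

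Suppose $P_k>0$. Let $E_k$ be the sum of $v_j^*$ over those $j\in S_k$ whose rightful winner is not the leader and whose price is at least $(1+\varepsilon)v_j^*$. The slice raises at least $P_k+\tau_kL_k+\varepsilon E_k$. Using (2) and $\tau_k>1$,
$$\Delta_k\ \ge\ L_k-\rho_k^2P_k+\varepsilon E_k\ =\ (L_k-b_k\,\mathsf{share}_k)+b_km_k+\varepsilon E_k, \tag{5}$$
and all three terms on the right are nonnegative.

Fix a bidder $i$. Let $\sigma_{i,k}$ be its value minus its payment on slice $k$ if $\theta_{i,k}<1$, and $0$ otherwise. We claim that
$$b_km_k\le\Delta_k+\sigma_{i,k}.$$
For $P_k>0$, this follows from (5). For $P_k=0$, the all-bidders definition gives $b_km_k\le\mathsf{share}_{i,k}$. Either $i$ bids at least its value, or by regularity it wins all its rightful auctions on the slice. In both cases $\mathsf{share}_{i,k}\le\Delta_k+\sigma_{i,k}$, which proves the claim.

Summing over $k$, eventually every bidder has $\sum_k\sigma_{i,k}\ge B-\Delta\ge\varepsilon$.

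*Step 4: a deviation.* Call auction $j$ *blocked* if $v_j^*>0$ and someone other than $\mathsf{rw}(j)$ bids at least $(1+\varepsilon)v_j^*$. Let $D_k$ be the sum of $v_j^*$ over the blocked auctions in $S_k$.

Any bidder may keep its multipliers that are below $1$ and replace all the others by $1+\varepsilon$. This deviation is regular. It overpays by at most $\varepsilon$, so it satisfies RoS by Step 3. It also wins all of the bidder's unblocked rightful auctions of positive value. The equilibrium condition, summed over bidders, gives $W\ge1-\sum_kD_k$.

It remains to show that $D_k\le2\Delta_k/\varepsilon$. There are three cases.

- If $P_k=0$, then $\Delta_k$ is the whole revenue, which is at least $D_k$.
- If $P_k>0$ and none of the leader's rightful auctions is blocked, then $D_k\le E_k\le\Delta_k/\varepsilon$ by (5).
- Otherwise, a second bidder has multiplier at least $1+\varepsilon$, so its entire share counts toward $E_k$. Thus $E_k\ge b_k\,\mathsf{share}_k$, and (5) gives
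$$D_k\le L_k+E_k\le(L_k-b_k\,\mathsf{share}_k)+2E_k\le2\Delta_k/\varepsilon.$$

Hence $W\ge1-2\Delta/\varepsilon\to1$, contradicting $W\to(1+r)/2<1$. $\square$
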